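# THE DIMENSION-FREE ORDER OF A SMOOTHING NEWTON METHOD FOR A CLASS OF INVERSE QP PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao and Zhang proved that a smoothing Newton method converges quadratically on inverse quadratic programming problems with linearly independent active constraints. We show that this rate cannot be made uniform in the dimension, and we find the order that replaces it.

Suppose that the observed solution is bounded, and that the active constraints are bounded in number, are well conditioned and satisfy a margin condition. Suppose also that the observed solution has spectral mass $O(t^\beta)$ in $[-t,t]$, with $0<\beta<2$, for the matrix that is projected onto the semidefinite cone at the optimum. Then, from a bounded distance, the method reaches accuracy $\xi$ within $\log_\rho\ln(1/\xi)+O(1)$ iterations in every dimension, where
$$\rho=\min\Big\{\frac{2+\beta}{2-\beta},\ \sqrt{2+\beta}\Big\}.$$
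Explicit problems of dimension $O(\ln(1/\xi))$ attain this bound. They do so from every starting point if $\beta\ge(5-\sqrt{17})/2$, and otherwise from a suitable point with a small initial smoothing parameter.

For normalized Gaussian data with a fixed number of active constraints, the order is exactly $\sqrt3$ when the dimension tends to infinity before $\xi$ tends to zero. Updating the smoothing parameter with the power $4/3$ of the merit function restores order two for these data, and no power in $[1,4/3)$ does.

*Mathematics subject classification:* 90C20, 90C22, 90C53.

*Key words:* Inverse optimization, Smoothing Newton method, Convergence order, Lower bound, Spectral measure, Random matrix.

## 1. Introduction

In inverse optimization a decision is observed, and one seeks the smallest change of the estimated model that makes this decision optimal. The subject goes back to Burton and Toint [2]; see [3] for a survey. Zhang and Zhang [16] posed the following problem. Let $x^0$ be feasible for
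$$\mathrm{QP}(G,c,A,b)\qquad \min\ \tfrac12x^TGx+c^Tx\quad\text{s.t.}\quad Ax\ge b,\tag{1.1}$$
and let $(G^0,c^0)\in\mathbb S^n\times\mathbb R^n$ be an estimate of $(G,c)$. The inverse problem is
$$\min\ \tfrac12\|G-G^0\|_F^2+\tfrac12\|c-c^0\|^2\quad\text{s.t.}\quad G\succeq0,\quad x^0\text{ solves (1.1)}.\tag{1.2}$$
Let $A_0=(a_1,\dots,a_p)^T$ consist of the rows of $A$ that are active at $x^0$, and let $\Pi$ be the projection onto the positive semidefinite cone. In minimization form, the dual of (1.2) is
$$\min\ \tfrac12\|z\|^2-c^{0T}z+\tfrac12\|\Pi(\bar G(z))\|_F^2\quad\text{s.t.}\quad A_0z\le0,\tag{1.3}$$
where
$$\bar G(z)=G^0-\mathcal Bz,\qquad \mathcal Bz=\tfrac12(zx^{0T}+x^0z^T).$$
Its unique solution $z^*$ gives the solution $(\Pi(\bar G(z^*)),\,c^0-z^*)$ of (1.2).

Xiao and Zhang [15] applied the smoothing Newton method of Qi, Sun and Zhou [11] and Sun, Sun and Qi [13] to (1.3). Their Theorem 3.2 gives quadratic convergence when $A_0$ has full row rank. The method is intended for large $n$, and the conditioning of its Newton systems does not depend on $n$ (Proposition 3.1 below). One might therefore expect the quadratic rate to hold uniformly in $n$.

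Later work does not settle this question. The local rates of Chan and Sun [4] and of Liang, Sun and Toh [10] for semidefinite programs concern one fixed problem. They rest on strong semismoothness [6,12], whose constants may depend on the solution. Dai, Diao, Liu and Zhang [5] obtained the global bound $O(\sqrt\nu\ln(1/\xi))$ for a path-following smoothing method on a symmetric cone of rank $\nu$.

Closest to our question is the function space theory of Ulbrich [14] and of Hintermüller and Ulbrich [8]. It derives convergence orders and mesh independence from growth conditions on the measure of the nearly degenerate set, and we borrow this type of hypothesis. That theory concerns nonlinearities that act pointwise, whereas a Newton step for (1.3) also moves the eigenvectors of $\bar G(z)$. We know of no earlier determination of an exact dimension-free order for a smoothing Newton method on the semidefinite cone.

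In this paper we determine that order for (1.3). The decisive quantity is the exponent $\beta$ with which the spectral mass of $x^0$, relative to $\bar G(z^*)$, vanishes at zero. Definition 2.1 states this hypothesis together with the assumptions on $x^0$ and the constraints. We let the smoothing parameter follow a power $\gamma\ge1$ of the merit function, so that $\gamma=1$ is the method of [15]. Put
$$\rho=\rho(\beta,\gamma):=\min\Big\{2,\ \frac{2+\beta}{2-\beta},\ \sqrt{\gamma(2+\beta)}\Big\}.\tag{1.4}$$
We exclude the borderline case $(\beta,\rho)=(2/3,2)$, which cannot occur for $\gamma=1$. The results are as follows.

- Under Definition 2.1, $\log_\rho\ln(1/\xi)+O(1)$ iterations give accuracy $\xi$ from a bounded distance, uniformly in $n$ (Theorem 3.2).
- Whenever $\rho<2$, problems with $n=O(\ln(1/\xi))$ attain this bound. If the third term of (1.4) is the minimum, the lower bound holds from every starting point (Theorem 3.2 and Example 4.1). Otherwise it holds from an explicit point, for all small initial smoothing parameters (Theorem 4.1).
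- Normalized Gaussian problems with fixed $p$ have $\beta=1$ as $n\to\infty$. Down to any fixed accuracy, with probability tending to one, two local steps of the method of [15] raise the error to the third power, whereas quadratic convergence would give the fourth (Corollary 4.1).

These statements are consistent with [15]: on each fixed problem the quadratic rate eventually takes over.

We use the following notation. From now on $x:=x^0$ and $X:=\bar G(z^*)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\circ$ the Hadamard product, and $\mathcal J$ the Jacobian. We write $|Y|=(Y^2)^{1/2}$ and $\langle d\rangle_t=(d^2+t^2)^{1/2}$. The letters $c,C$ denote positive constants. They may depend on $\beta$, on the numbers $M,q$ introduced below and on the parameters of the algorithm. They never depend on $n$, $\tau$, $\xi$, the iteration or the particular problem. The relation $u\asymp v$ means $cv\le u\le Cv$.

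Section 2 defines the problem class and collects facts on the smoothing function. Section 3 analyzes the method. Section 4 treats the extremal examples and the Gaussian problems.

## 2. Preliminary

If $A_0$ has full row rank, (1.3) has a unique multiplier $\lambda^*$. Let $\mu$ be the *spectral measure* of $X$ at $x$, defined by $\int f\,d\mu=x^Tf(X)x$. Put $m(t):=\mu([-t,t])$.

**Definition 2.1.** *Let $0<\beta<2$, $M\ge2$ and $\tau>0$. Problem (1.3) is $(\beta,M,\tau)$-regular if*

(R1) *$\|x\|\le M$, $p\le M$, and $M^{-2}I\preceq A_0A_0^T\preceq M^2I$ when $p\ge1$;*

(R2) *each pair $(\lambda_i^*,a_i^Tz^*)$ has norm at least $1/M$ or at most $\tau^2$;*

(R3) *$m(t)\le Mt^\beta$ for $t\ge\tau$.*

*It is $(\beta,M,\tau)$-saturated if, in addition,*

(R4) *$m(t)\ge t^\beta/M$ for $\tau\le t\le1/M$.*

The resolution $\tau$ is needed because $\mu$ is discrete. All four conditions remain true when $M$ or $\tau$ is increased. Neither a spectral gap nor strict complementarity is assumed.

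**Lemma 2.1.** *Let the problem be regular, $0<\alpha\le\beta$ and $j>\alpha$. Then $\int\langle d\rangle_y^{-j}\,d\mu(d)\le C_{\alpha,j}\,y^{\alpha-j}$ for $y\ge\tau$.*

*Proof.* By (R1) and (R3), $m(t)\le M^2t^\alpha$ for $t\ge\tau$. The integral is at most $\sum_{l\ge0}m(2^ly)(2^{l-1}y)^{-j}$, which is bounded by a geometric series. □

The square smoothing function $\Phi(t,Y)=(Y^2+t^2I)^{1/2}$ is positively homogeneous, and it is smooth for $t>0$. Let $Y=P\,\mathrm{diag}(d_i)P^T$ with $P$ orthogonal, and write $\Gamma[H]:=P(\Gamma\circ P^THP)P^T$. By [13] (see also [15, Lemma 2.2]), $\partial_t\Phi=t\Phi^{-1}$ and
$$\mathcal D_t(Y)H:=\mathcal J\Phi(t,Y)(0,H)=\Omega^t[H],\qquad \Omega^t_{ij}=\frac{d_i+d_j}{\langle d_i\rangle_t+\langle d_j\rangle_t}.\tag{2.1}$$
We define $\mathcal D_0(Y)$ by the same multiplier formula, with $\Omega^0_{ij}=-1$ if $d_i=d_j=0$.

For $t>0$ put $w_Y(t):=x^T\Phi(t,Y)^{-1}x$. We call $\Gamma$ *$t$-small* if
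$$|\Gamma_{ij}|\le\frac{t^2}{\langle d_i\rangle_t\langle d_j\rangle_t}\quad\text{for all }i,j.$$

**Lemma 2.2.** *For $t>0$ the following statements hold.*

(1) *For $H\in\mathbb S^n$, with an absolutely convergent integral,*
$$\mathcal D_t(Y)H=\frac2\pi\int_t^\infty\sqrt{y^2-t^2}\ \mathrm{Im}\big[(Y-\mathrm iy)^{-1}H(Y-\mathrm iy)^{-1}\big]\,dy .$$

(2) *The second derivative of $\Phi$ at $(t,Y)$ in a direction $(t',H)$ has norm at most $2(|t'|+\|H\|)^2/t$.*

(3) *If $\Gamma$ is $t$-small, then $\|\Gamma[\mathcal Bh]x\|\le t\,w_Y(t)\|h\|$.*

(4) *If $0\le\varepsilon\le t$, then $\Omega^\varepsilon-\Omega^t$ is $t$-small.*

*Proof.* (1) Work in the eigenbasis and substitute $u^2=y^2-t^2$. The multiplier of $H_{ij}$ becomes
$$\frac2\pi\int_0^\infty\frac{(d_i+d_j)u^2\,du}{(\langle d_i\rangle_t^2+u^2)(\langle d_j\rangle_t^2+u^2)}=\Omega^t_{ij}.$$

(2) Let $S=\begin{bmatrix}Y&tI\\tI&-Y\end{bmatrix}$. Then $S^2\succeq t^2I$ and
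$$\Phi(t,Y)\oplus\Phi(t,Y)=|S|=\frac2\pi\int_0^\infty\big(I-y\,\mathrm{Im}(S-\mathrm iy)^{-1}\big)dy.$$
Differentiate twice and use $\int_0^\infty y(t^2+y^2)^{-3/2}dy=1/t$.

(3) Work in the eigenbasis and let $k_i=t/\langle d_i\rangle_t\le1$. The $i$th entry has modulus at most
$$\tfrac12k_i|h_i|\sum_jk_jx_j^2+\tfrac12k_i|x_i|\sum_jk_j|x_j||h_j|.$$
Apply the Cauchy–Schwarz inequality and $\sum_j k_j^2x_j^2\le\sum_jk_jx_j^2=t\,w_Y(t)$.

(4) We have $|\Omega^\varepsilon_{ij}|\le1$, $\ 0\le\langle d\rangle_t-\langle d\rangle_\varepsilon\le t^2/\langle d\rangle_t$, and
$$\Omega^\varepsilon_{ij}-\Omega^t_{ij}=\Omega^\varepsilon_{ij}\,\frac{\langle d_i\rangle_t-\langle d_i\rangle_\varepsilon+\langle d_j\rangle_t-\langle d_j\rangle_\varepsilon}{\langle d_i\rangle_t+\langle d_j\rangle_t}.$$
The claim follows. □

## 3. Order of the Smoothing Newton Method

For $Z=(\varepsilon,z,\lambda)$, the smoothed optimality system of [15] is $E(Z)=0$, where
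$$E(Z)=\begin{bmatrix}\varepsilon\\ z-c^0-\frac12\bar G(z)x-\frac12\Phi(\varepsilon,\bar G(z))x+A_0^T\lambda\\ \Big(\sqrt{\lambda_i^2+(a_i^Tz)^2+4\varepsilon^2}-\lambda_i+a_i^Tz\Big)_{i=1}^p\end{bmatrix}.\tag{3.1}$$
Its solution is $Z^*=(0,z^*,\lambda^*)$. Fix $\bar\varepsilon>0$ and $\eta\in(0,1)$ with $\eta\bar\varepsilon<1$, and fix $\gamma\ge1$. Put
$$\phi(Z)=\|E(Z)\|^2,\qquad\theta(Z)=\eta\min\{1,\phi(Z)^\gamma\},\qquad\bar Z=(\bar\varepsilon,0,0).$$
For $\gamma=1$ the following iteration is Algorithm 3.1 of [15]. Varying the power of the merit function is a familiar device; see, for example, [10].

**Algorithm 3.1.**

**Step 1** *Choose $\delta\in(0,1)$, $\sigma\in(0,1/2)$ and $Z^0=(\bar\varepsilon,z^0,\lambda^0)$. Set $k=0$.*

**Step 2** *With $\theta_k=\theta(Z^k)$, solve*
$$E(Z^k)+\mathcal JE(Z^k)\Delta Z^k=\theta_k\bar Z.\tag{3.2}$$

**Step 3** *Take the largest $\ell\in\{1,\delta,\delta^2,\dots\}$ with*
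$$\phi(Z^k+\ell\Delta Z^k)\le\big(1-2\sigma(1-\eta\bar\varepsilon)\ell\big)\phi(Z^k).\tag{3.3}$$
*Set $Z^{k+1}=Z^k+\ell\Delta Z^k$, increase $k$ by one and return to Step 2.*

We write
$$r_k:=\|Z^k-Z^*\|,\qquad N(\xi):=\min\{k:r_k\le\xi\}.$$
The first proposition shows that ill-conditioning plays no part in our lower bounds. It also shows that $r_k^2$ is comparable to $\phi(Z^k)$, the quantity used in the stopping test of [15].

**Proposition 3.1.** *Assume (R1). For $\varepsilon>0$, both $\|\mathcal JE(Z)\|$ and $\|\mathcal JE(Z)^{-1}\|$ are at most $C$. For $\varepsilon\ge0$, we have $\|E(Z)\|\asymp\|Z-Z^*\|$. The constants depend only on $M$.*

*Proof.* The Jacobian has the form
$$\begin{bmatrix}1&0&0\\ e&J&A_0^T\\ e'&\mathrm{diag}(u)A_0&-\mathrm{diag}(v)\end{bmatrix},\qquad Jh=h+\tfrac12(1+\Omega^\varepsilon)[\mathcal Bh]x,\tag{3.4}$$
where $1$ is added to each entry of $\Omega^\varepsilon$. The matrix $J$ is symmetric, and
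$$I\preceq J\preceq(1+M^2)I,\quad \|e\|\le M,\quad |e'_i|\le2,\quad 0\le u_i,v_i\le2,\quad u_i+v_i\ge2-\sqrt2 .$$
The block matrices satisfying these inequalities form a bounded convex set. We bound their inverses.

It suffices to treat the lower right block. Suppose that
$$Jh+A_0^Tl=f,\qquad u_ia_i^Th-v_il_i=(u_i+v_i)g_i\quad(1\le i\le p).$$
Then $u_i(a_i^Th-g_i)=v_i(l_i+g_i)$, so $(a_i^Th-g_i)(l_i+g_i)\ge0$. Summing over $i$ gives $l^TA_0h\ge-\|g\|(\|l\|+M\|h\|)$. Hence
$$\|h\|^2\le h^TJh\le\|f\|\|h\|+\|g\|(\|l\|+M\|h\|).$$
Also $\|l\|\le M\|f-Jh\|\le C(\|f\|+\|h\|)$. The two estimates give $\|h\|+\|l\|\le C(\|f\|+\|g\|)$.

For $\varepsilon>0$, the average of $\mathcal JE$ over the segment from $Z^*$ to $Z$ lies in the same convex set. This proves the second assertion, which extends to $\varepsilon=0$ by continuity. □

Let $\varepsilon>0$, let $Z^+=Z+\Delta Z$ be the full step (3.2), and put $h=z-z^*$. Define
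$$R(\varepsilon,h):=\big(\mathcal D_\varepsilon(X-\mathcal Bh)X\big)x-|X|x .$$
We use the same formula at $\varepsilon=0$. Euler's identity $\Phi(\varepsilon,Y)=\mathcal J\Phi(\varepsilon,Y)(\varepsilon,Y)$ and $E(Z^*)=0$ give
$$\mathcal JE(Z)(Z^+-Z^*)=\begin{bmatrix}\theta(Z)\bar\varepsilon\\ \frac12R(\varepsilon,h)\\ \big(\|\mathbf v_i^*\|-\mathbf v_i^T\mathbf v_i^*/\|\mathbf v_i\|\big)_{i=1}^p\end{bmatrix},\tag{3.5}$$
where $\mathbf v_i=(\lambda_i,a_i^Tz,2\varepsilon)$ and $\mathbf v_i^*=(\lambda_i^*,a_i^Tz^*,0)$.

Let $Y=X-\mathcal Bh$. Writing $X=Y+\mathcal Bh$ and applying parts (3) and (4) of Lemma 2.2, we obtain
$$\|R(\varepsilon,h)-R(t,h)\|\le t^2\|\Phi(t,Y)^{-1}x\|+t\,w_Y(t)\|h\|\qquad(0\le\varepsilon\le t,\ t>0).\tag{3.6}$$

The next proposition is the main estimate. It replaces strong semismoothness by a bound that does not involve the spectral gap.

**Proposition 3.2.** *Let the problem be regular, and let*
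$$1<q\le\min\Big\{2,\frac{2+\beta}{2-\beta}\Big\},\qquad(\beta,q)\ne(\tfrac23,2),\qquad\alpha:=\Big(1-\frac1q\Big)\Big(1+\frac\beta2\Big).\tag{3.7}$$
*For $\varepsilon\ge\tau$ and $\|h\|\le1$,*
$$\|R(\varepsilon,0)\|\le C\varepsilon^{1+\beta/2},\qquad\|R(\varepsilon,h)-R(\varepsilon,0)\|\le C\big(\|h\|^q+\varepsilon^\alpha\|h\|\big).\tag{3.8}$$
*If the problem is saturated and $\tau\le\varepsilon\le c$, then also $\|R(\varepsilon,0)\|\ge c\,\varepsilon^{1+\beta/2}$.*

*Proof.* By (2.1),
$$\|R(\varepsilon,0)\|^2=\int\Big(\frac{\varepsilon^2|d|}{\langle d\rangle_\varepsilon(\langle d\rangle_\varepsilon+|d|)}\Big)^2d\mu(d).$$
The integrand is at most $\varepsilon^4\langle d\rangle_\varepsilon^{-2}$, so Lemma 2.1 gives the upper bound. For the lower bound let $\Lambda=(2M^2)^{1/\beta}$. On $\varepsilon<|d|\le\Lambda\varepsilon$ the integrand is at least $(\varepsilon/4\Lambda)^2$. By (R3) and (R4), this set has mass at least $M\varepsilon^\beta$ when $\Lambda\varepsilon\le1/M$.

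We turn to the second inequality in (3.8), with $h\neq0$. From (3.7),
$$\alpha\le\beta,\qquad\alpha<1,\qquad q\le\frac{2+\alpha}{2-\alpha},$$
and $q<2$ if $\alpha=2/3$. By Lemma 2.1 and (R1), there is $C_1\ge1$ such that
$$w(y):=w_X(y)\le C_1\min\{y^{\alpha-1},y^{-1}\}\qquad(y\ge\tau).$$
Put $Y=X-\mathcal Bh$ and
$$t:=\max\big\{\varepsilon,\ (4C_1\|h\|^2)^{1/(2-\alpha)}\big\}.$$

*Expansion at the level $t$.* We use the symmetrized resolvent expansion of perturbation theory [9]. For $y\ge t$ let
$$W=(X^2+y^2I)^{-1/4},\qquad U=W(X-\mathrm iy)W,\qquad H=W(\mathcal Bh)W.$$
The matrix $U$ is unitary, $\|WXW\|\le1$, $\|W\|\le y^{-1/2}$ and $\|Wx\|^2=w(y)$. The rank-two form of $\mathcal Bh$ gives
$$\|H\|\le\|Wh\|\|Wx\|\le\|h\|\,(w(y)/y)^{1/2}\le\tfrac12 .$$
Since $(Y-\mathrm iy)^{-1}=W(U-H)^{-1}W$, we have
$$\|(Y-\mathrm iy)^{-1}x\|^2\le4w(y)/y\le Cy^{\alpha-2}\tag{3.9}$$
and
$$(Y-\mathrm iy)^{-1}X(Y-\mathrm iy)^{-1}x=W(U-H)^{-1}(WXW)(U-H)^{-1}Wx.$$
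Expand the right side in powers of $H$. The terms of degree at least two have total norm at most
$$(w/y)^{1/2}\sum_{j\ge2}(j+1)\|H\|^j\le8\|h\|^2(w/y)^{3/2}.$$
Insert the expansion into Lemma 2.2(1). The imaginary part of the linear term is integrable, because all the other terms are. Denoting its contribution by $Lh$, we get
$$\|R(t,h)-R(t,0)-Lh\|\le C\|h\|^2\int_t^\infty\min\{y^{3\alpha/2-2},y^{-2}\}\,dy.\tag{3.10}$$
According as $\alpha>2/3$, $\alpha=2/3$ or $\alpha<2/3$, the right side is at most
$$C\|h\|^2,\qquad C\|h\|^2(1+|\ln\|h\||),\qquad\text{or}\qquad C\|h\|^{(2+\alpha)/(2-\alpha)}.$$
In each case it is at most $C\|h\|^q$.

*The linear term.* With $t$ held fixed, (3.10) remains true for all smaller $h$. Hence $L$ is the derivative of $R(t,\cdot)$ at $0$. By the symmetry of second derivatives,
$$Lh=-\frac{d}{du}\Big|_{u=1}\big(\mathcal D_t(uX)\mathcal Bh\big)x.$$
Differentiating (2.1) in the eigenbasis of $X$ gives the multiplier $\Omega^t_{ij}\,t^2/(\langle d_i\rangle_t\langle d_j\rangle_t)$, which is $t$-small. Lemma 2.2(3) yields $\|Lh\|\le Ct^\alpha\|h\|$. If $t=\varepsilon$, the proof is complete.

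*Passage from $t$ to $\varepsilon$.* If $t>\varepsilon$, then $t\asymp\|h\|^{2/(2-\alpha)}$, and so
$$t^\alpha\|h\|+t^{1+\alpha/2}\le C\|h\|^q.$$
By (3.9), $\|\Phi(t,Y)^{-1}x\|\le Ct^{\alpha/2-1}$. Since $\langle d\rangle_t^{-1}\le\sqrt2\int_t^\infty(d^2+y^2)^{-1}dy$, (3.9) also gives $w_Y(t)\le Ct^{\alpha-1}$. Both bounds hold with $X$ in place of $Y$. Thus (3.6) gives
$$\|R(\varepsilon,h)-R(t,h)\|+\|R(\varepsilon,0)-R(t,0)\|\le C\|h\|^q,$$
and (3.8) follows. □

**Proposition 3.3.** *Let the problem be regular and let $q$ satisfy (3.7). Suppose that $\varepsilon\ge\tau$ and $r:=\|Z-Z^*\|\le c$. Then the full step passes the test (3.3), and $r^+:=\|Z^+-Z^*\|$ satisfies*
$$r^+\le C\big(r^q+\varepsilon^{1+\beta/2}\big)\le r/2,\qquad\varepsilon^+\asymp r^{2\gamma}.\tag{3.11}$$
*If the problem is saturated, then also*
$$r^++r^q\ge c\,\varepsilon^{1+\beta/2}.\tag{3.12}$$

*Proof.* The first entry of (3.5) is $\varepsilon^+=\theta(Z)\bar\varepsilon\asymp r^{2\gamma}$. The $i$th entry of the last block is zero if $\mathbf v_i^*=0$. Otherwise it equals
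$$\frac{\|\mathbf v_i^*\|}2\Big\|\frac{\mathbf v_i}{\|\mathbf v_i\|}-\frac{\mathbf v_i^*}{\|\mathbf v_i^*\|}\Big\|^2\le2\min\Big\{\|\mathbf v_i^*\|,\frac{\|\mathbf v_i-\mathbf v_i^*\|^2}{\|\mathbf v_i^*\|}\Big\}\le Cr^2,$$
by (R2) and $\tau\le r$. For every $\kappa>0$, Young's inequality gives
$$\varepsilon^\alpha r\le\kappa\,\varepsilon^{1+\beta/2}+C_\kappa r^q.$$
Now (3.11) follows from Propositions 3.1 and 3.2 and $\varepsilon\le r$. In particular $r^+\le Cr^{\min\{q,1+\beta/2\}}$. For small $r$ this gives $\phi(Z^+)\le(1-2\sigma)\phi(Z)$, which implies (3.3).

In the saturated case, (3.5) and the bound on $\|\mathcal JE\|$ give
$$Cr^+\ge\|R(\varepsilon,h)\|\ge c\,\varepsilon^{1+\beta/2}-C(r^q+\varepsilon^\alpha r).$$
Taking $\kappa$ small proves (3.12). □

The next proposition is the line search argument of [11], with the constants tracked.

**Proposition 3.4.** *Assume (R1). Algorithm 3.1 is well defined, $r_k\to0$, and*
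$$\varepsilon^k\ge\varepsilon^{k+1}\ge\theta_k\bar\varepsilon\ge c\min\{1,r_k\}^{2\gamma}.\tag{3.13}$$
*If $r_0\le M$, then for each fixed $r_*>0$ the number $N(r_*)$ is bounded independently of the problem.*

*Proof.* Suppose that $\varepsilon^k\ge\theta_k\bar\varepsilon>0$, as is true for $k=0$. Along the step, the first coordinate moves from $\varepsilon^k$ toward $\theta_k\bar\varepsilon$. By Lemma 2.2(2), and directly for the last block of (3.1), the second derivative of $E$ is at most $C/(\theta_k\bar\varepsilon)$ on this segment. Moreover $\theta_k\bar\varepsilon\le\eta\bar\varepsilon\|E(Z^k)\|$ and $\|\Delta Z^k\|\le C\|E(Z^k)\|$. Hence
$$\|E(Z^k+\ell\Delta Z^k)\|\le\Big(1-(1-\eta\bar\varepsilon)\ell+\frac{C\|E(Z^k)\|}{\theta_k\bar\varepsilon}\,\ell^2\Big)\|E(Z^k)\|.$$
So the line search terminates, $\theta_{k+1}\le\theta_k$, and (3.13) follows by induction.

While $r_k>r_*$, the coefficient of $\ell^2$ is bounded in terms of $r_0$ and $r_*$. The accepted step is then bounded below, and (3.3) reduces $\phi$ by a fixed factor. Since $\phi(Z^k)$ is decreasing, the remaining assertions follow. □

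We first state the local behavior of the original method.

**Theorem 3.1.** *Let $\gamma=1$ and $2/3<\beta<2$, and let the problem be $(\beta,M,\tau)$-saturated. For every starting point and every $k$ with $\tau^{1/3}\le r_k\le c$,*
$$r_{k+2}\asymp r_k^{2+\beta}.$$

*Proof.* By (3.13), $\varepsilon^k\ge\varepsilon^{k+1}\ge cr_k^2\ge\tau$. Thus Proposition 3.3 applies to both steps, with $q=2$. It gives $r_{k+1}\le Cr_k^{1+\beta/2}$ and $\varepsilon^{k+1}\asymp r_k^2$, and then $r_{k+2}\le Cr_k^{2+\beta}$.

Since $r_{k+2}\ge\varepsilon^{k+2}\ge cr_{k+1}^2$, inequality (3.12) gives $r_{k+2}\ge c(\varepsilon^{k+1})^{1+\beta/2}\ge cr_k^{2+\beta}$. □

The loss is not an effect of counting $\varepsilon^k$ in the error. If $\varepsilon^j\ge r_j/2$ held for both $j=k+1$ and $j=k+2$, then (3.11) would give $r_{k+2}\le Cr_k^4$. For small $r_k$ this contradicts the theorem, so the error in $(z,\lambda)$ dominates at one of the two iterations.

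**Theorem 3.2.** *Let $\rho$ be given by (1.4), with $(\beta,\rho)\ne(2/3,2)$. Let $0<\xi\le c$ and $\tau\le\xi^{3\gamma}$.*

(a) *If the problem is $(\beta,M,\tau)$-regular and $r_0\le M$, then*
$$N(\xi)\le\log_\rho\ln(1/\xi)+C.$$

(b) *If the problem is $(\beta,M,\tau)$-saturated and $\rho=\sqrt{\gamma(2+\beta)}$, then for every starting point*
$$N(\xi)\ge\log_\rho\ln(1/\xi)-C.$$

*Proof.* Write $N=N(\xi)$. By (3.13), $\varepsilon^k\ge c\xi^{2\gamma}\ge\tau$ for $k\le N$. Take $q=\rho$ and define
$$V_k:=r_k+(\varepsilon^k)^{(2+\beta)/(2\rho)}.$$
Fix a small constant $r_*$ and let $k_0=N(r_*)$. We may assume $\xi<r_*$. For $k_0\le k<N$, Proposition 3.3 applies, and
$$V_k^\rho\asymp r_k^\rho+(\varepsilon^k)^{1+\beta/2},\qquad V_{k+1}\asymp r_{k+1}+r_k^{\gamma(2+\beta)/\rho}.\tag{3.14}$$

(a) Since $\gamma(2+\beta)/\rho\ge\rho$, relations (3.11) and (3.14) give $V_{k+1}\le CV_k^\rho$. If $r_*$ is small enough, it follows that $r_k\le V_k\le2^{-\rho^{k-k_0}}$ for $k_0\le k\le N$. Proposition 3.4 gives $k_0\le C$, and (a) follows.

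(b) Now $\gamma(2+\beta)/\rho=\rho$. Relations (3.12) and (3.14) give $V_{k+1}\ge cV_k^\rho$. Either $k_0=0$ or $r_{k_0-1}>r_*$, so $\varepsilon^{k_0}\ge c$ by Step 1 or by (3.13). Therefore
$$\exp(-C\rho^{N-k_0})\le V_N\le\xi+\xi^{(2+\beta)/(2\rho)},$$
which proves (b). □

## 4. Examples

We first construct problems that attain the bound of Theorem 3.2(a) whenever $\rho<2$. We then identify the exponent $\beta$ for Gaussian data.

**Example 4.1.** *Number the coordinates $0,\dots,n-1$. Let $p=0$, $c^0=0$ and $G^0=-D$, where $D=\mathrm{diag}(d_j)$ and*
$$d_0=x_0=0,\qquad d_j=2^{-j},\quad x_j=\big((1-2^{-\beta})d_j^\beta\big)^{1/2}\quad(1\le j<n).$$

Here $\|x\|\le1$, $z^*=0$ and $X=-D$. Put $\tau=2^{1-n}$. Then $m(t)\le t^\beta$ for all $t>0$, and $m(t)\ge ct^\beta$ for $\tau\le t\le1$. So the problem is $(\beta,M,\tau)$-saturated, with $M$ depending only on $\beta$. Theorem 3.2 applies as soon as
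$$n\ge1+3\gamma\log_2(1/\xi).\tag{4.1}$$

Theorem 3.2(b) leaves open only the case
$$\rho=\frac{2+\beta}{2-\beta}<\min\big\{2,\sqrt{\gamma(2+\beta)}\big\},\tag{4.2}$$
in which $\beta<2/3$. The loss then has a different source. An error along the null vector $e_0$ of $X$ creates a small positive eigenvalue, and this eigenvalue produces a new error along $e_0$.

To follow this process, write
$$z=-2g,\qquad g=se_0+g',\qquad g'\perp e_0,\qquad K_t=t(tI+D)^{-1}.$$
Summing geometric series gives $x^TK_tx\le Ct^\beta$ for all $t>0$, and $x^TK_tx\ge ct^\beta$ for $\tau\le t\le1$. The function $t^2/(x^TK_tx)$ increases from $0$ to $\infty$. For $s\ne0$ we may therefore define $t=t(s)$ and $\omega$ by
$$t^2=s^2\,x^TK_tx,\qquad\omega=\|K_t^{1/2}g'\|/|s|.$$
We always have $t\le C|s|^{2/(2-\beta)}$. If $\tau^{1/2}\le|s|\le c$, then $\tau^2/(x^TK_\tau x)\le C\tau^{2-\beta}\le s^2$. Hence $\tau\le t\le1/2$, and
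$$t\asymp|s|^{2/(2-\beta)},\qquad t^2/s^2\asymp t^\beta\asymp|s|^{\rho-1}.\tag{4.3}$$
By (4.2) we can fix $\chi$ with $2/(2-\beta)<\chi<2\gamma/\rho$.

**Lemma 4.1.** *Assume (4.2). There are positive constants $L\ge1$, $\omega_*$, $s_*$ and $\kappa$ with the following property. If*
$$\tau^{1/2}\le|s|\le s_*,\qquad\omega\le\omega_*,\qquad\|g\|\le L|s|,\qquad0<\varepsilon\le|s|^\chi,$$
*then the full step on Example 4.1 satisfies*
$$|s^+|\asymp|s|^\rho,\qquad\omega^+\le\omega+|s|^\kappa,\qquad\|g^+\|\le L|s^+|,\qquad0<\varepsilon^+\le|s^+|^\chi .$$
*All constants depend only on $\beta$ and $\gamma$.*

*Proof.* *The positive eigenpair.* For $u$ near $1$ let $Y_u=-D+u(gx^T+xg^T)$, so that $Y:=Y_1=\bar G(z)$. The quadratic form of $Y_u$ is nonpositive on $x^\perp$. Thus $Y_u$ has at most one positive eigenvalue. We find it from a secular equation, as in [7].

Put $K=K_t$ and $T_\zeta=(I+(\zeta-1)K)^{-1}$, so that $KT_\zeta=t(t\zeta I+D)^{-1}$. Let
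$$\hat x=(s/t)K^{1/2}x,\qquad\hat g=K^{1/2}g'/s.$$
Then $\|\hat x\|=1$ and $\|\hat g\|=\omega$. Define
$$a=\hat x^TT_\zeta\hat x,\qquad b=\hat g^TT_\zeta\hat x,\qquad\hat a=\hat g^TT_\zeta\hat g,\qquad v=KT_\zeta\Big(\frac us\,g+\frac{1-ub}a\,\frac st\,x\Big).$$
Multiplication gives $x^Tv=t/s$ and $g^Tv=s\big(u(\zeta^{-1}+\hat a)+b(1-ub)/a\big)$. It follows that
$$(t\zeta I-Y_u)v=sQx,\qquad Q:=\frac{(1-ub)^2}a-u^2\Big(\frac1\zeta+\hat a\Big).$$
Also
$$\psi:=\|v\|^2=\frac{u^2}{\zeta^2}+\Big\|K^{1/2}T_\zeta\Big(u\hat g+\frac{1-ub}a\hat x\Big)\Big\|^2 .$$

Regard $Q$ and $\psi$ as functions of $(\zeta,u,\hat g)$. Since $\|K\|\le1$ and $\|\hat x\|=1$, their derivatives up to order three are bounded by absolute constants on a ball of absolute radius about $(1,1,0)$. Let $k_j=\hat x^TK^j\hat x$. At the center of the ball, $Q=0$ and $\partial_\zeta Q=1+k_1\ge1$.

The implicit function theorem now gives a solution $\zeta(u,\hat g)\in[1/2,2]$ of $Q=0$. It is defined on a ball of absolute radius, with absolute bounds on its first two derivatives. Then $t\zeta$ is the positive eigenvalue of $Y_u$ and $v$ is an eigenvector. Therefore
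$$\Psi(u):=\Pi(Y_u)x=\frac{t^2}{s^2}K_{t\zeta}\Big(uf_1g+f_2\frac{s^2}tx\Big),\qquad f_1=\frac1\psi,\quad f_2=\frac{1-ub}{a\psi}.\tag{4.4}$$

Let a dot denote $d/du$ at $u=1$. We claim that $\dot f_1\asymp1$. For $\hat g=0$ the equation $Q=0$ reads $u^2=\zeta/a$. Along its solution, $\psi=1/(\zeta a)-a_\zeta/a^2$. At $\zeta=1$ we have $a=1$, $a_\zeta=-k_1$, $a_{\zeta\zeta}=2k_2$ and $\dot\zeta=2/(1+k_1)$. Since $k_2\ge k_1^2$,
$$\dot f_1=\frac{2\big(1-k_1+2(k_2-k_1^2)\big)}{(1+k_1)^3}\ge\frac{1-k_1}4 .$$
Some $d_j$ lies in $[t,2t]$. Keeping only this term and using (4.3), we find
$$1-k_1=(s^2/t^2)\,x^TK(I-K)x\ge c.$$
A nonzero $\hat g$ changes $\dot f_1$ by $O(\omega)$. The claim follows once $\omega_*\le1$ is small enough.

*The step without smoothing.* Let $\nu=t\zeta(1,\hat g)\asymp t$. Apply (2.1) at smoothing level zero and the first-order perturbation formula for the simple eigenvalue $\nu$. They give $(\mathcal D_0(Y)\dot Y)x=-\dot Yx+2\dot\Psi$. Since $X=Y-\dot Y$, $\mathcal D_0(Y)Y=|Y|$ and $|X|=-X$, we obtain
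$$R(0,z)=2(\Psi(1)-\dot\Psi).$$
Put $\tilde g=-R(0,z)/4$ and $\tilde s=e_0^T\tilde g$. The derivative of $K_{t\zeta}$ is $(\dot\zeta/\zeta)K_\nu(I-K_\nu)$. Differentiating (4.4) therefore gives
$$\tilde s=\frac{t^2\dot f_1}{2s},\qquad\frac{\tilde g}{\tilde s}=K_\nu\Big[\big(I+f_3(I-K_\nu)\big)\frac gs+\Lambda\frac st\,x\Big],\tag{4.5}$$
where $f_3$ is a scalar, $\Lambda$ is diagonal, and $|f_3|+\|\Lambda\|\le C$.

Thus $|\tilde s|\asymp|s|^\rho$. Since $K_\nu\preceq2K$, we also have $\|\tilde g\|\le C_0|\tilde s|$, where $C_0\geq 1$ does not depend on $L$. We now fix $L=2C_0$.

*The effect of smoothing.* We have $Ye_0=sx$ and $e_0^TYe_0=0$. Hence, for every $y>0$,
$$\|\Phi(y,Y)^{-1}x\|\le\frac1{|s|},\qquad w_Y(y)\le\frac{e_0^T|Y|e_0}{s^2}\le\frac{2\nu}{s^2}.$$
For small $s_*$ we have $\varepsilon\le t$, and (3.6) gives
$$\|R(\varepsilon,z)-R(0,z)\|\le C(\varepsilon/t)|\tilde s|.$$

Next consider $J$ in (3.4). The matrix $1+\Omega^0$ vanishes outside the row and column belonging to $\nu$. Its diagonal entry there is $2$, and its entry for a pair $(\nu,d)$ with $d\le0$ is $2\nu/(\nu+|d|)$. So $(1+\Omega^0)/4$ is $\nu$-small, while $\Omega^\varepsilon-\Omega^0$ is $\varepsilon$-small. Lemma 2.2(3) yields $\|J-I\|\le Ct^2/s^2$.

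Finally, $\varepsilon^+\le\phi(Z)^\gamma\le C|s|^{2\gamma}$. The second row of (3.5) reads $-2Jg^++\varepsilon^+e=\frac12R(\varepsilon,z)$. Combining these estimates gives
$$\|g^+-\tilde g\|\le C|s|^{\kappa_1}|\tilde s|,\qquad\kappa_1=\min\Big\{\chi-\frac2{2-\beta},\ \rho-1,\ 2\gamma-\rho\Big\}>0.\tag{4.6}$$
For small $s_*$ this proves $|s^+|\asymp|s|^\rho$ and $\|g^+\|\le L|s^+|$. The bound $\varepsilon^+\le|s^+|^\chi$ follows from $\chi\rho<2\gamma$.

*The bound on $\omega^+$.* Let $t^+=t(s^+)$. Then $t^+/t\le C|s|^{\rho-1}$, so $K_{t^+}\preceq K$. Moreover
$$\|K_{t^+}^{1/2}(I-K_\nu)\|\le C(t^+/t)^{1/2},\qquad\frac{|s|}t\|K_{t^+}^{1/2}x\|\le C(t^+/t)^{\beta/2}.$$
All matrices in (4.5) are diagonal. The part $\tilde g'$ of $\tilde g$ orthogonal to $e_0$ therefore satisfies
$$\|K_{t^+}^{1/2}\tilde g'\|/|\tilde s|\le\omega+C(t^+/t)^{\beta/2}.$$
Choose $0<\kappa<\min\{\kappa_1,\beta(\rho-1)/2\}$. By (4.6), $\omega^+\le\omega+|s|^\kappa$ when $s_*$ is small. □

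**Theorem 4.1.** *Assume (4.2). There is $s_0>0$, depending only on $\beta,\gamma,\sigma$, with the following property. Let $\bar\varepsilon\le s_0^\chi$, let $0<\xi\le c$, and let $n$ satisfy (4.1). Then Algorithm 3.1, applied to Example 4.1 from $z^0=-2s_0e_0$, satisfies*
$$r_{k+1}\asymp r_k^\rho\quad(0\le k<N(\xi)),\qquad N(\xi)\ge\log_\rho\ln(1/\xi)-C.$$

*Proof.* Under the hypotheses of Lemma 4.1 we have $r\asymp|s|$ and $r^+\asymp|s|^\rho$. Choose $s_0\le s_*$ so small that, for $|s|\le s_0$, the full step gives
$$|s^+|\le|s|/2,\qquad\phi(Z^+)\le(1-2\sigma)\phi(Z).$$
Require also that $\sum_{k\ge0}(2^{-k}s_0)^\kappa\le\omega_*$.

At the starting point $\omega=0$. As long as $r_k>\xi$, we have $s_k^2\ge c\xi^2\ge\tau$. By induction, Lemma 4.1 applies at every $k<N(\xi)$ and each full step is accepted. This proves the first assertion. It implies $\xi\ge r_{N(\xi)}\ge\exp(-C\rho^{N(\xi)})$, which gives the second. □

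In particular, when $\beta<2/3$, no power $\gamma\ge1$ gives a dimension-free order above $(2+\beta)/(2-\beta)$ for small $\bar\varepsilon$.

The next family is a normalized variant of the random tests in [15, Example 4.5]. Those tests use unnormalized data and $p=n/10$, and we make no claim about that scaling.

**Example 4.2.** *Fix $p\ge0$. Let $x=n^{-1/2}(1,\dots,1)^T$ and $G^0=(W+W^T)/\sqrt{2n}$, where $W$ has independent standard normal entries. Let $c^0,a_1,\dots,a_p$ have the law $\mathcal N(0,I/n)$, independently of each other and of $W$.*

The matrix $X$ depends on the unknown solution, so the semicircle law does not apply to it directly. We use the optimality condition to control this dependence.

**Theorem 4.2.** *There is $M$, depending only on $p$, such that for every fixed $\tau>0$ the following holds with probability tending to one as $n\to\infty$: Example 4.2 is $(1,M,\tau)$-saturated and $\|Z^*\|\le4$.*

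*Proof.* *Reduction to a deterministic sequence.* By orthogonal invariance we may take $x$ to be the first coordinate vector. A prime denotes deletion of the first coordinate. Let $D$ be the lower right block of $G^0$, and put $\tilde b=(G^0x)'-\frac12(c^0)'$. This vector has the law $\mathcal N(0,\frac5{4n}I)$ and is independent of $D$.

For bounded continuous $f$, the quantity $\tilde b^Tf(D)\tilde b$ has conditional mean $\frac5{4n}\mathrm{Tr}f(D)$ and conditional variance $O(1/n)$. Wigner's theorem [1, Theorem 2.1.1] states that the empirical eigenvalue distribution of $D$ converges weakly, in probability, to the density $\frac1{2\pi}\sqrt{4-d^2}$ on $[-2,2]$. Hence the spectral measure of $D$ at $\tilde b$ converges to $5/4$ times this law.

Let $\hat z$ solve (1.3) without its constraints. Strong convexity gives $\|\hat z\|\le\|c^0\|+\|G^0x\|$, and $\hat z$ is independent of $A_0$. Therefore, in probability,
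$$\|c^0\|\to1,\quad\|G^0x\|\to1,\quad x^TG^0x\to0,\quad A_0A_0^T\to I,\quad A_0\hat z\to0.$$
Every subsequence has a further subsequence along which all these limits hold almost surely. It thus suffices to prove the conclusion, for large $n$, along a deterministic sequence with these limits.

Since $\|E(0,\hat z,0)\|\le2\|A_0\hat z\|$, Proposition 3.1 gives $z^*-\hat z\to0$ and $\lambda^*\to0$. This proves (R1), (R2) and $\|Z^*\|\le4$ for large $n$. It also shows that
$$X=\begin{bmatrix}a&b^T\\b&D\end{bmatrix}\quad\text{with}\quad|a|\le4,\quad\|b\|\le4 .$$

*An equation for $b$.* Let $\Delta(d,u)=(u_+-d_+)/(u-d)$, where $u_+=\max\{u,0\}$. For $u=d$ we use the right derivative of $u_+$. Put
$$\omega_n(d)=\int\Delta(d,u)\,d\mu_n(u),$$
where $\mu_n$ is the spectral measure of $X$ at $x$. The function $\omega_n$ is nondecreasing and takes values in $[0,1]$.

An eigenvector $(v_1,v')$ of $X$ with eigenvalue $u$ satisfies $(uI-D)v'=v_1b$. Hence $(u_+I-\Pi(D))v'=v_1\Delta(D,u)b$. Multiply by $v_1$ and sum over an orthonormal eigenbasis. Since $\sum v_1v'=0$, the result is
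$$(\Pi(X)x)'=\omega_n(D)b.$$
Now $z^*=c^0+\Pi(X)x-A_0^T\lambda^*$ and $b=(G^0x)'-\frac12(z^*)'$. Consequently
$$b=\big(I+\tfrac12\omega_n(D)\big)^{-1}\big(\tilde b+\tfrac12(A_0^T\lambda^*)'\big).\tag{4.7}$$

*The limiting measure.* The second moments of $\mu_n$ are bounded. By tightness and Helly's theorem, any subsequence has a further subsequence on which $a\to a_\infty$, $\mu_n\to\mu_\infty$ weakly, and $\omega_n\to\omega_\infty$ pointwise. For $d\ne0$ we have $\omega_\infty(d)=\int\Delta(d,u)\,d\mu_\infty(u)$.

By monotonicity, $\omega_n(d_n)\to\omega_\infty(d)$ whenever $d_n\to d$ and $\omega_\infty$ is continuous at $d$. The exceptional points are countable. Thus (4.7) shows that the spectral measure of $D$ at $b$ converges weakly to the density
$$\varrho(d)=\frac5{8\pi}\,\frac{\sqrt{4-d^2}}{(1+\omega_\infty(d)/2)^2},\qquad|d|\le2.$$
Passing to the limit in the Schur complement formula gives, for $\mathrm{Im}\,\zeta>0$,
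$$S(\zeta):=\int\frac{d\mu_\infty(u)}{u-\zeta}=\frac1{a_\infty-\zeta-S_0(\zeta)},\qquad S_0(\zeta):=\int_{-2}^2\frac{\varrho(u)\,du}{u-\zeta}.\tag{4.8}$$
All constants in the rest of the proof are absolute.

Since $\varrho\ge c$ on $[-3/2,3/2]$, we have $\mathrm{Im}\,S_0(u+\mathrm iy)\ge c$ for $|u|\le1$ and $0<y\le1$. By (4.8), $|S|\le C$ there, and so
$$\mu_\infty([u-y,u+y])\le2y\,\mathrm{Im}\,S(u+\mathrm iy)\le Cy.$$
Hence $\mu_\infty$ has no atoms in $[-1,1]$, and $m_\infty(t):=\mu_\infty([-t,t])\le Ct$ for all $t>0$.

For nonzero $d$ and $u$,
$$|\Delta(d,u)-\mathbf 1_{u>0}|\le\frac{|d|}{|d|+|u|}\le|d/u|^{1/2}.$$
By the upper bound on $m_\infty$, it follows that $\omega_\infty(d)$ differs from a constant by $O(|d|^{1/2})$. The same is then true of $\varrho(d)$ on $[-2,2]$. Thus $|S_0(\mathrm iy)|\le C$, and (4.8) gives $\mathrm{Im}\,S(\mathrm iy)\ge c$ for $0<y\le1$. For every $\Lambda\ge1$,
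$$cy\le\int\frac{y^2}{u^2+y^2}\,d\mu_\infty(u)\le m_\infty(\Lambda y)+\frac{Cy}\Lambda .$$
Taking $\Lambda$ large gives $m_\infty(t)\ge ct$ for $0<t\le1$.

Since $m_\infty$ is continuous on $[0,1]$, the monotone functions $\mu_n([-t,t])$ converge to it uniformly there. Thus (R3) and (R4) hold for large $n$, with $M$ independent of $\tau$ and of the subsequence. For $t\ge1$, (R3) follows from $\|x\|=1$. □

**Corollary 4.1.** *Consider Example 4.2. Fix $1\le\gamma\le4/3$, the other parameters of Algorithm 3.1, and a bound on $\|(z^0,\lambda^0)\|$. There are constants $c,C$ such that, for every fixed $\xi\in(0,c]$, with probability tending to one as $n\to\infty$, all such starting points satisfy*
$$\Big|N(\xi)-\log_{\sqrt{3\gamma}}\ln(1/\xi)\Big|\le C.$$
*For $\gamma=1$ they also satisfy*
$$c\,r_k^3\le r_{k+2}\le C\,r_k^3\qquad\text{whenever }\ \xi\le r_k\le c.$$

*Proof.* Apply Theorem 4.2 with $\tau=\xi^{3\gamma}$, and enlarge $M$ so that $r_0\le M$. Since $\rho(1,\gamma)=\sqrt{3\gamma}$, the assertions follow from Theorems 3.2 and 3.1. □

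On these problems the method of [15] therefore has dimension-free order $\sqrt3$. The smallest power $\gamma\ge1$ that restores order two is $4/3$, and it requires no additional linear system.
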